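# A short proof of the $L_2$ error bounds for radial basis function smoothing of noisy data on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract** Hesse, Sloan and Womersley bounded the $L_2$ error of the radial basis function smoothing approximation from scattered data with deterministic noise on the sphere $\mathbb{S}^d$, $d\ge2$. In their theorem the target function lies in a native space equivalent to a Sobolev space $H^s$ with $s>d/2$, and the smoothing parameter is chosen by one of three a priori rules or by Morozov's discrepancy principle. The difficulty lies in a sampling inequality, which they transfer from Euclidean domains by means of charts. We give a short, self-contained proof of the whole theorem, in which the sampling inequality follows from the mean value property of harmonic polynomials and two geometric series. The proof treats all real $s>d/2$ alike, and it removes the assumption that the mesh norm is small.

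## 1 Introduction

The subject of this paper is the recovery of a function $f$ on the unit sphere $\mathbb{S}^d$, $d\ge2$, from inexact values $f(\mathbf{x}_i)+\varepsilon_i$ on a finite set $X=\{\mathbf{x}_1,\dots,\mathbf{x}_N\}$. We assume that $f$ belongs to the native space of a strictly positive definite zonal kernel $\phi$, and that this space is equivalent to $H^s$ for some $s>d/2$. The smoothing approximation minimizes the sum of the squared residuals plus $\lambda$ times the squared native space norm.

Hesse, Sloan and Womersley [8, Theorem 4.1] analyzed four rules for selecting $\lambda$. For sufficiently small mesh norm $h_X$, they bounded the $L_2$ error in each case by a term of order $h_X^s$ plus a term of order $h_X^{d/2}\|\boldsymbol\varepsilon\|_2$. Their work builds on the Euclidean results [11, 17]; see also [18]. We give a simpler proof of their theorem, restated below as Theorem 4.1, which is valid for every mesh norm.

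Most of the work is in the sampling inequality, which bounds the $L_2$ norm of a function by its $H^s$ norm and its values on $X$. In [8] it is derived from the Euclidean inequality of Arcangéli, López de Silanes and Torrens [1], using an atlas, a partition of unity, and the equivalence of the spectral and chart definitions of $H^s$. The Euclidean inequality is itself a substantial theorem, resting on local polynomial approximation in Sobolev spaces of integer and fractional order and on a covering argument. The recent extension to compact submanifolds in [6, Theorem 3.10] takes the same route.

We need none of these tools. We compare a function $g$ with the step function $g\circ T$, where $T$ sends each point to a nearest data site. A spherical polynomial $p$ of degree at most $n$ extends to a harmonic polynomial on $\mathbb{R}^{d+1}$. Therefore $p(\mathbf{x})$ and $p(T\mathbf{x})$ are averages over two Euclidean balls of radius $1/n$, and the common part of the balls cancels in their difference. One application of the Cauchy–Schwarz inequality then bounds $\|p-p\circ T\|_{L_2}$ for low and high degrees at once, and summing over dyadic blocks of degrees gives the sampling inequality. No derivative is estimated, and no Marcinkiewicz–Zygmund inequality, quadrature rule or localized kernel is used. We take for granted only the mean value property and the textbook facts listed in Sect. 2.

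Two ideas in this argument are borrowed. Averages of harmonic extensions over balls of radius about $1/n$ are used by Marzo [13] and by Marzo and Ortega-Cerdà [14]. The scale-by-scale comparison with a step function, with the coarse scales absorbed into the left-hand side, is used in $\mathbb{R}^d$ by Jaming and Malinnikova [9]. Remark 5.1 gives the details.

The paper is organized as follows. Section 2 fixes the notation, and Sect. 3 derives the two properties of the smoothing approximation that we need. The main theorem is stated in Sect. 4. The sampling inequality is proved in Sect. 5, and the main theorem in Sect. 6. For numerical experiments with the four rules we refer to [8, Section 7].

## 2 Notation and background

Throughout, $d\ge2$ and $s>d/2$, and all functions are real-valued. The letter $c$ stands for a positive constant that depends only on $d$ and may change from one occurrence to the next. We write $a_\ell\asymp b_\ell$ if $a_\ell/b_\ell$ lies between two positive constants.

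### 2.1 Balls, caps, and the mesh norm

Let $\|\cdot\|_2$ be the Euclidean norm, and let $B(\mathbf{z},R)$ be the closed ball in $\mathbb{R}^{d+1}$ with center $\mathbf{z}$ and radius $R$. The unit sphere $\mathbb{S}^d\subset\mathbb{R}^{d+1}$ carries the surface measure $\omega_d$ and the geodesic distance $\operatorname{dist}(\mathbf{x},\mathbf{y})=\arccos(\mathbf{x}\cdot\mathbf{y})$, which lies between $\|\mathbf{x}-\mathbf{y}\|_2$ and $\frac\pi2\|\mathbf{x}-\mathbf{y}\|_2$. A cap of geodesic radius $\theta$ has area at most $c\theta^d$. Consequently

$$\omega_d\big(\mathbb{S}^d\cap B(\mathbf{z},R)\big)\le cR^d\qquad\text{for all }\mathbf{z}\in\mathbb{R}^{d+1},\ R>0,\tag{2.1}$$

because this set, if not empty, is contained in the cap of radius $\pi R$ about any one of its points.

For a set $X=\{\mathbf{x}_1,\dots,\mathbf{x}_N\}\subset\mathbb{S}^d$ of $N\ge1$ distinct points, the *mesh norm* and the *sampling operator* are

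$$h_X:=\max_{\mathbf{x}\in\mathbb{S}^d}\ \min_{1\le i\le N}\operatorname{dist}(\mathbf{x},\mathbf{x}_i),\qquad Sg:=\big(g(\mathbf{x}_1),\dots,g(\mathbf{x}_N)\big)^T.$$

### 2.2 Spherical harmonics and Sobolev spaces

The following facts can be found in [2]. Let $\mathbb{H}_\ell$ consist of the restrictions to $\mathbb{S}^d$ of the harmonic polynomials on $\mathbb{R}^{d+1}$ that are homogeneous of degree $\ell$. The space $L_2=L_2(\mathbb{S}^d,\omega_d)$ is the orthogonal sum of the $\mathbb{H}_\ell$, and $\mathbb{P}_n:=\bigoplus_{\ell=0}^n\mathbb{H}_\ell$ is the space of spherical polynomials of degree at most $n$. With $\Pi_\ell$ denoting the orthogonal projection onto $\mathbb{H}_\ell$, the *Sobolev space* $H^s$ is defined by the norm

$$\|g\|_{H^s}^2:=\sum_{\ell=0}^\infty(\ell+1)^{2s}\|\Pi_\ell g\|_{L_2}^2 .$$

The addition theorem gives $\max|\Pi_\ell g|\le c(\ell+1)^{(d-1)/2}\|\Pi_\ell g\|_{L_2}$. Since $s>d/2$, the Cauchy–Schwarz inequality shows that $\sum_\ell\Pi_\ell g$ converges uniformly for $g\in H^s$. We identify $g$ with the continuous sum of this series.

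### 2.3 The kernel and its native space

Let $\{Y_{\ell,k}\}_k$ be an orthonormal basis of $\mathbb{H}_\ell$. We consider a zonal kernel

$$\phi(\mathbf{x},\mathbf{y})=\sum_{\ell=0}^\infty a_\ell\sum_kY_{\ell,k}(\mathbf{x})Y_{\ell,k}(\mathbf{y}),\qquad a_\ell\asymp(\ell+1)^{-2s}.\tag{2.2}$$

Such a kernel is *strictly positive definite*: the matrix $\mathbf{A}:=[\phi(\mathbf{x}_i,\mathbf{x}_j)]_{i,j=1}^N$ is positive definite for every $X$. Its *native space* $\mathscr{N}_\phi$ is the set $H^s$ with the Hilbert space norm given by $\|g\|_\phi^2:=\sum_\ell a_\ell^{-1}\|\Pi_\ell g\|_{L_2}^2$. For $g\in\mathscr{N}_\phi$ the definitions give

$$\big(g,\phi(\cdot,\mathbf{x})\big)_\phi=g(\mathbf{x}),\qquad \|g\|_{H^s}\le\kappa_\phi\|g\|_\phi,\quad\text{where }\kappa_\phi:=\sup_{\ell\ge0}\sqrt{a_\ell}\,(\ell+1)^s.\tag{2.3}$$

## 3 The smoothing approximation and its discrepancy

Given data $\mathbf{F}\in\mathbb{R}^N$ and a parameter $\lambda\ge0$, the functional to be minimized is

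$$\mu_\lambda(g):=\|Sg-\mathbf{F}\|_2^2+\lambda\|g\|_\phi^2,\qquad g\in\mathscr{N}_\phi.$$

The next lemma is standard in Tikhonov regularization (see [10, Chapter 2] and [8, Section 3]). We include the proof for completeness.

**Lemma 3.1** *Let $\phi$ be given by (2.2), and put $\boldsymbol\alpha:=(\mathbf{A}+\lambda\mathbf{I})^{-1}\mathbf{F}$ and $f_\lambda:=\sum_{j=1}^N\alpha_j\phi(\cdot,\mathbf{x}_j)$.*

(a) *For $\lambda>0$, the function $f_\lambda$ is the only minimizer of $\mu_\lambda$. For $\lambda=0$, it is the only minimizer of least norm.*

(b) *If $\mathbf{F}\ne\mathbf{0}$, then the discrepancy $J(\lambda):=\|Sf_\lambda-\mathbf{F}\|_2^2$ maps $(0,\infty)$ bijectively onto $(0,\|\mathbf{F}\|_2^2)$.*

*Proof* From $Sf_\lambda=\mathbf{A}\boldsymbol\alpha$ and (2.3) we have, for all $v\in\mathscr{N}_\phi$,

$$Sf_\lambda-\mathbf{F}=-\lambda\boldsymbol\alpha,\qquad(f_\lambda,v)_\phi=\boldsymbol\alpha\cdot Sv,\tag{3.1}$$

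and therefore

$$(Sf_\lambda-\mathbf{F})\cdot Sv+\lambda(f_\lambda,v)_\phi=0.\tag{3.2}$$

Thus $\mu_\lambda(f_\lambda+v)=\mu_\lambda(f_\lambda)+\|Sv\|_2^2+\lambda\|v\|_\phi^2$, which proves (a) for $\lambda>0$. For $\lambda=0$ the minimizers are the functions $f_0+v$ with $Sv=\mathbf{0}$. By (3.1) every such $v$ is orthogonal to $f_0$, and (a) follows again.

Let $\mathbf{w}_1,\dots,\mathbf{w}_N$ be orthonormal eigenvectors of $\mathbf{A}$, with eigenvalues $\sigma_k>0$. By (3.1),

$$J(\lambda)=\sum_{k=1}^N\Big(\frac{\lambda}{\lambda+\sigma_k}\Big)^2(\mathbf{F}\cdot\mathbf{w}_k)^2 .$$

Each quotient increases continuously and strictly from $0$ to $1$ as $\lambda$ runs from $0$ to $\infty$. This proves (b). $\square$

## 4 Error bounds for four choices of $\lambda$

The following is [8, Theorem 4.1], without the restriction on the mesh norm.

**Theorem 4.1** *Let $d\ge2$ and $s>d/2$, and let $\phi$ be given by (2.2). There is a constant $c_s'$, depending only on $d$, $s$ and $\kappa_\phi$, with the following property. Let $X\subset\mathbb{S}^d$ be any set of $N\ge1$ distinct points, let $f\in\mathscr{N}_\phi$ and $\boldsymbol\varepsilon\in\mathbb{R}^N$, and let $f_\lambda^{\boldsymbol\varepsilon}$ be the minimizer in Lemma 3.1 for the data $\mathbf{F}=Sf+\boldsymbol\varepsilon$.*

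(i) *If $\lambda=\|\boldsymbol\varepsilon\|_2^2$, then*

$$\|f_\lambda^{\boldsymbol\varepsilon}-f\|_{L_2}\le2c_s'\Big[h_X^s\Big(\tfrac12+\|f\|_\phi\Big)+h_X^{d/2}\|\boldsymbol\varepsilon\|_2\Big(1+\tfrac1{\sqrt2}\|f\|_\phi\Big)\Big].$$

(ii) *If $f\ne0$ and $\lambda=\|\boldsymbol\varepsilon\|_2^2/\|f\|_\phi^2$, then*

$$\|f_\lambda^{\boldsymbol\varepsilon}-f\|_{L_2}\le c_s'\Big[(1+\sqrt2)\,h_X^s\|f\|_\phi+\sqrt6\,h_X^{d/2}\|\boldsymbol\varepsilon\|_2\Big].$$

(iii) *If $f\ne0$ and $\lambda=\frac1{\sqrt2}h_X^{s-d/2}\|\boldsymbol\varepsilon\|_2/\|f\|_\phi$, then*

$$\begin{aligned}\|f_\lambda^{\boldsymbol\varepsilon}-f\|_{L_2}&\le2c_s'\Big(h_X^s\|f\|_\phi+2^{1/4}h_X^{s/2+d/4}\|f\|_\phi^{1/2}\|\boldsymbol\varepsilon\|_2^{1/2}+h_X^{d/2}\|\boldsymbol\varepsilon\|_2\Big)\\&\le(1+2^{-3/4})\,2c_s'\Big(h_X^s\|f\|_\phi+h_X^{d/2}\|\boldsymbol\varepsilon\|_2\Big).\end{aligned}$$

(iv) *(Morozov's discrepancy principle.) If $0<\|\boldsymbol\varepsilon\|_2<\|\mathbf{F}\|_2$, then exactly one $\lambda>0$ satisfies $\|Sf_\lambda^{\boldsymbol\varepsilon}-\mathbf{F}\|_2=\|\boldsymbol\varepsilon\|_2$, and for this $\lambda$*

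$$\|f_\lambda^{\boldsymbol\varepsilon}-f\|_{L_2}\le2c_s'\Big[h_X^s\|f\|_\phi+h_X^{d/2}\|\boldsymbol\varepsilon\|_2\Big].$$

The proof is given in Sect. 6. We have kept the numerical factors of [8] for ease of comparison, although the proof yields smaller ones.

*Remark 4.1* Two conditions that are implicit in [8] have been made explicit. First, $f\neq0$ is needed in (ii) and (iii) for $\lambda$ to be defined. Second, $c_s'$ depends on the kernel through the comparison of $\|\cdot\|_{H^s}$ with $\|\cdot\|_\phi$, as it does in [8, (6.1)]. This is unavoidable: replacing $\phi$ by $t\phi$ leaves the interpolant of exact data unchanged, but divides $\|f\|_\phi$ by $\sqrt t$.

## 5 The $L_2$ sampling inequality from the mean value property

For small $h_X$ the next result is [8, Theorem 5.1].

**Theorem 5.1** *Let $d\ge2$ and $s>d/2$. There is a constant $\tilde c_s$, depending only on $d$ and $s$, such that for every nonempty finite set $X\subset\mathbb{S}^d$ and every $g\in H^s$*

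$$\|g\|_{L_2}\le\tilde c_s\Big(h_X^s\|g\|_{H^s}+h_X^{d/2}\|Sg\|_2\Big).$$

We deduce it from a single estimate, which measures how much a polynomial can change when each point is moved by at most $h$.

**Lemma 5.1** *Let $h>0$, and let $T:\mathbb{S}^d\to\mathbb{S}^d$ be a Borel map with $\|T\mathbf{x}-\mathbf{x}\|_2\le h$ for all $\mathbf{x}$. Then for all integers $n\ge1$ and all $p\in\mathbb{P}_n$*

$$\|p-p\circ T\|_{L_2}^2\le c\,\max\{nh,(nh)^d\}\,\|p\|_{L_2}^2 .$$

*Proof* Put $r:=1/n$. By the definition of $\mathbb{H}_\ell$, the formula $u(\rho\mathbf{x}):=\sum_{\ell=0}^n\rho^\ell\,\Pi_\ell p(\mathbf{x})$, for $\rho\ge0$ and $\mathbf{x}\in\mathbb{S}^d$, extends $p$ to a harmonic polynomial $u$ on $\mathbb{R}^{d+1}$. Let $\Sigma$ be the shell $\{\mathbf{z}:1-r\le\|\mathbf{z}\|_2\le1+r\}$. Polar coordinates and orthogonality give

$$\int_\Sigma u^2\,d\mathbf{z}=\sum_{\ell=0}^n\|\Pi_\ell p\|_{L_2}^2\int_{1-r}^{1+r}\rho^{2\ell+d}\,d\rho\le c\,r\,\|p\|_{L_2}^2,\tag{5.1}$$

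since $(1+1/n)^{2n+d}\le9\cdot2^d$.

Fix $\mathbf{x}\in\mathbb{S}^d$, and let $D$ be the symmetric difference of $B(\mathbf{x},r)$ and $B(T\mathbf{x},r)$. Then

$$D\subset\Sigma\cap B(\mathbf{x},r+h),\qquad\operatorname{vol}(D)\le c\,r^d\min\{h,r\}.\tag{5.2}$$

The inclusion follows from the triangle inequality. For the volume bound we may assume $T\mathbf{x}\ne\mathbf{x}$. The lines parallel to $T\mathbf{x}-\mathbf{x}$ that meet the two balls fill a cylinder of radius $r$, and each of them meets $D$ in a set of length at most $2\min\{h,2r\}$.

By the mean value property, $p(\mathbf{x})$ and $p(T\mathbf{x})$ are the averages of $u$ over the two balls. The integrals over the intersection cancel when we subtract, so the Cauchy–Schwarz inequality and (5.2) give

$$|p(\mathbf{x})-p(T\mathbf{x})|^2\le\Big(\frac c{r^{d+1}}\int_D|u|\,d\mathbf{z}\Big)^2\le\frac{c\,\min\{h,r\}}{r^{d+2}}\int_{\Sigma\cap B(\mathbf{x},r+h)}u^2\,d\mathbf{z}.$$

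Now integrate over $\mathbf{x}\in\mathbb{S}^d$ and interchange the integrals. For fixed $\mathbf{z}$, the points $\mathbf{x}$ with $\mathbf{z}\in B(\mathbf{x},r+h)$ form a set of area at most $c(r+h)^d$, by (2.1). Together with (5.1) this yields

$$\|p-p\circ T\|_{L_2}^2\le\frac{c\,\min\{h,r\}\,(r+h)^d}{r^{d+1}}\,\|p\|_{L_2}^2=c\,\min\{nh,1\}(1+nh)^d\,\|p\|_{L_2}^2 .$$

Finally, $\min\{t,1\}(1+t)^d\le2^d\max\{t,t^d\}$ for all $t>0$. $\square$

*Proof of Theorem 5.1* Write $h=h_X$. Let $T\mathbf{x}$ be the point of $X$ nearest to $\mathbf{x}$, taking the smallest index in case of a tie. Then $T$ satisfies the hypothesis of Lemma 5.1. Since $T^{-1}(\mathbf{x}_i)\subset B(\mathbf{x}_i,h)$, the bound (2.1) gives

$$\|g\circ T\|_{L_2}^2=\sum_{i=1}^N\omega_d\big(T^{-1}(\mathbf{x}_i)\big)\,g(\mathbf{x}_i)^2\le c\,h^d\|Sg\|_2^2.\tag{5.3}$$

In the rest of the proof $n$ runs through $1,2,4,8,\dots$. Put $g_n:=\sum_{n\le\ell+1<2n}\Pi_\ell g\in\mathbb{P}_{2n}$. Then

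$$\|g_n\|_{L_2}\le\|g\|_{L_2}\qquad\text{and}\qquad\|g_n\|_{L_2}\le n^{-s}\|g\|_{H^s}.\tag{5.4}$$

The series $\sum_ng_n$ converges to $g$ uniformly. By the triangle inequality and Lemma 5.1 there is therefore a constant $c_0\ge1$, depending only on $d$, such that

$$\|g-g\circ T\|_{L_2}\le c_0\sum_n\max\big\{(nh)^{1/2},(nh)^{d/2}\big\}\,\|g_n\|_{L_2}.$$

Let $\delta:=(8c_0)^{-2}<1$. If $nh\le\delta$, the maximum equals $(nh)^{1/2}$. By the first bound in (5.4), these terms, if there are any, contribute at most

$$c_0\|g\|_{L_2}\sum_{nh\le\delta}(nh)^{1/2}\le4c_0\sqrt\delta\,\|g\|_{L_2}=\tfrac12\|g\|_{L_2}.$$

If $nh>\delta$, the maximum is at most $(nh/\delta)^{d/2}$. By the second bound in (5.4), and because $s>d/2$, these terms contribute at most

$$c_0\Big(\frac h\delta\Big)^s\|g\|_{H^s}\sum_{nh>\delta}\Big(\frac{nh}\delta\Big)^{d/2-s}\le c_1h^s\|g\|_{H^s},\qquad c_1:=\frac{c_0\,\delta^{-s}}{1-2^{d/2-s}}.$$

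Hence

$$\|g\|_{L_2}\le\|g\circ T\|_{L_2}+\tfrac12\|g\|_{L_2}+c_1h^s\|g\|_{H^s}.$$

Subtracting $\frac12\|g\|_{L_2}$ and using (5.3) completes the proof. $\square$

*Remark 5.1* The shell estimate (5.1) comes from Marzo [13]. It is combined with averages over Euclidean balls and an interchange of integrals in the proof of [14, Proposition 2.2], where an idea of Luecking is credited. On compact manifolds, harmonic extensions are used together with gradient estimates in [16]. Comparison with a Voronoi step function is a classical device in irregular sampling [4]. The closest model for our dyadic summation is the proof of [9, Theorem 3.2], which concerns Besov spaces on $\mathbb{R}^d$ and relies on their characterization by smooth compactly supported wavelets.

The step that shortens the present proof is the subtraction of the two mean value formulas. Through (5.2), it gives in one computation both the smallness needed for low degrees and the growth rate $(nh)^d$ needed for high degrees. For small $nh$, Lemma 5.1 implies an $L_2$ Marcinkiewicz–Zygmund inequality of the type proved in [15]. Such inequalities are taken as the starting point of the chart-free error analysis of polynomial least squares in [7, 12]. Positive quadrature rules play the corresponding role in [5], for a kernel least squares functional with quadrature weights.

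## 6 Proof of Theorem 4.1

As in [8], we apply the sampling inequality to the error. Its two terms are then estimated by the usual energy identity of Tikhonov regularization (compare [3, 10]), which serves for all four rules.

*Proof of Theorem 4.1* Write $h=h_X$ and $e=f_\lambda^{\boldsymbol\varepsilon}-f$, and put

$$U:=h^s\|f\|_\phi,\qquad V:=h^{d/2}\|\boldsymbol\varepsilon\|_2,\qquad E:=h^s\|e\|_\phi+h^{d/2}\|Se\|_2 .$$

By Theorem 5.1 and (2.3),

$$\|e\|_{L_2}\le c_s'E,\qquad\text{where }c_s':=\tilde c_s\max\{1,\kappa_\phi\},$$

so it suffices to bound $E$. Take $v=e$ in (3.2). Since $Sf_\lambda^{\boldsymbol\varepsilon}-\mathbf{F}=Se-\boldsymbol\varepsilon$ and $f_\lambda^{\boldsymbol\varepsilon}=e+f$, we obtain

$$\|Se\|_2^2+\lambda\|e\|_\phi^2=\boldsymbol\varepsilon\cdot Se-\lambda(f,e)_\phi.\tag{6.1}$$

*The a priori rules with $\boldsymbol\varepsilon\ne\mathbf{0}$.* Here $\lambda>0$. Completing the squares in (6.1) gives

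$$\big\|Se-\tfrac12\boldsymbol\varepsilon\big\|_2^2+\lambda\big\|e+\tfrac12f\big\|_\phi^2=\tfrac14\big(\|\boldsymbol\varepsilon\|_2^2+\lambda\|f\|_\phi^2\big)\le\tfrac14\big(\|\boldsymbol\varepsilon\|_2+\sqrt\lambda\,\|f\|_\phi\big)^2.$$

By the triangle inequality, $\|Se\|_2\le\|\boldsymbol\varepsilon\|_2+\frac12\sqrt\lambda\,\|f\|_\phi$ and $\|e\|_\phi\le\|f\|_\phi+\|\boldsymbol\varepsilon\|_2/(2\sqrt\lambda)$. Thus

$$E\le U+V+\frac{h^s\|\boldsymbol\varepsilon\|_2}{2\sqrt\lambda}+\frac{\sqrt\lambda\,h^{d/2}\|f\|_\phi}2 .$$

Inserting the three values of $\lambda$, we find

$$E\le\begin{cases}h^s\big(\frac12+\|f\|_\phi\big)+V\big(1+\frac12\|f\|_\phi\big)&\text{in case (i)},\\[3pt]\frac32(U+V)&\text{in case (ii)},\\[3pt]U+\big(2^{-3/4}+2^{-5/4}\big)\sqrt{UV}+V&\text{in case (iii)}.\end{cases}$$

These bounds imply (i), (ii) and the first inequality in (iii), because $\frac32<1+\sqrt2<\sqrt6$ and $2^{-3/4}+2^{-5/4}<2^{1/4}$. The second inequality in (iii) follows from $2\sqrt{UV}\le U+V$.

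*The a priori rules with $\boldsymbol\varepsilon=\mathbf{0}$.* Now $\lambda=0$, and (3.1) shows that $Se=\mathbf{0}$ and $(f+e,e)_\phi=0$. Hence $\|e\|_\phi\le\|f\|_\phi$ and $E\le U$, which again implies (i)–(iii).

*The discrepancy principle.* Lemma 3.1(b) gives the existence and uniqueness of $\lambda>0$. The condition $\|Se-\boldsymbol\varepsilon\|_2=\|\boldsymbol\varepsilon\|_2$ is equivalent to $\boldsymbol\varepsilon\cdot Se=\frac12\|Se\|_2^2$. By the Cauchy–Schwarz inequality this gives $\|Se\|_2\le2\|\boldsymbol\varepsilon\|_2$. Inserted into (6.1), it also gives $\|e\|_\phi^2\le-(f,e)_\phi$, and so $\|e\|_\phi\le\|f\|_\phi$. Therefore $E\le U+2V$, which proves (iv). $\square$
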